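# A Short Proof of the Range Theorem for the Pseudomonotone Second-order Cone Linear Complementarity Problem

Claude

*Autonomous unpublished manuscript*

**Abstract.** Yang, Zhang and Shen proved that a matrix $M$ which is pseudomonotone on the second-order cone $K$ has a nonnegative $J$-eigenvalue, and they determined, in four cases, the vectors $q$ for which the associated linear complementarity problem is solvable. We give a short, self-contained proof of both results. For such $M$, the set of these $q$ is always $K\cup(-MK)\cup\operatorname{int}(K-MK)$, and the four cases are evaluations of this formula. One standard application of Brouwer's theorem supplies both the $J$-eigenvalue and the existence of solutions.

**Key words.** Pseudomonotone matrix; copositive matrix; second-order cone; $J$-eigenvalue; range of a complementarity problem

**AMS subject classifications.** 90C33, 15B48

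## 1 Introduction

Let $K=\{(x_1,\bar x)\in\mathbb R\times\mathbb R^{n-1}:\|\bar x\|\le x_1\}$ be the second-order cone. For $M\in\mathbb R^{n\times n}$ and $q\in\mathbb R^n$, the second-order cone linear complementarity problem asks for a vector $x$ with

$$K\ni x\perp Mx+q\in K. \tag{1.1}$$

We write $\operatorname{SOL}(M,q)$ for its solution set and call

$$\mathcal R(K,M)=\{q:\operatorname{SOL}(M,q)\ne\emptyset\}$$

its *range*. Following Karamardian [6], $M$ is *pseudomonotone* on $K$ if

$$x,y\in K,\quad \langle Mx,y-x\rangle\ge0\quad\Longrightarrow\quad\langle My,y-x\rangle\ge0. \tag{1.2}$$

The complementarity properties of such matrices were studied by Gowda [3], by Crouzeix et al. [1] and, on symmetric cones, by Tao [11]. Over a nonpolyhedral cone, feasibility need not imply solvability even for copositive plus matrices, as Gowda and Seidman [4] showed. The delicate question is therefore which boundary points of the cone $K-MK$ of feasible vectors belong to the range.

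Yang, Zhang and Shen [13] answered this question for pseudomonotone $M$. Their proof, the only one we know of, extends the method of Yang and Yuan [12]. It follows the cones $(M-sJ)K$, where $J=\operatorname{diag}(1,-1,\dots,-1)$, as $s$ varies. It proves that they are nested on either side of a threshold $\tau$, and analyzes their unions separately in each of four cases. The development has sixteen lemmas and three propositions, and imports further results from [3, 11, 12].

This paper contributes the following, for $M$ pseudomonotone on $K$.

(1) We prove directly that $M$ has exactly one nonnegative $J$-eigenvalue, and that it is the threshold $\tau$ of [13] (Theorem 3.1).

(2) We prove the formula

$$\mathcal R(K,M)=K\cup(-MK)\cup\operatorname{int}(K-MK) \tag{1.3}$$

without distinguishing cases (Theorem 4.1). We then read off the four descriptions of [13] (Theorems 4.2 and 4.3).

The proof needs no nested cones and no description of $\operatorname{SOL}(M,q)$ for $q\ne0$. Its only outside tools are Brouwer's theorem, projection onto a convex cone, and separation of convex sets.

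Several ingredients are known, and we reprove them. The properties in Lemma 2.1(1)–(3) go back to Gowda [3] (see also [11]), and Lemma 2.1(4) is the usual first-order test for pseudomonotonicity [7]. Lemma 2.2 is a limiting form of the alternative of Smith [10] and of Isac, Bulavski and Kalashnikov [5]. Its consequence for copositive matrices is standard; see [2, Section 2.5] and [4]. For copositive $M$ the matrix $JM$ is cross-positive on $K$ (cf. [8]), so the existence of a $J$-eigenvector also follows from the Perron–Frobenius theorem of Schneider and Vidyasagar [9]. The new step is the boundary argument that gives equality in (1.3), together with the resulting short route to the theorem of [13].

Section 2 contains two lemmas, Section 3 treats the $J$-eigenvalue, and Section 4 determines the range. Section 5, which is not needed for the range, proves the side assertions included in Theorems 3.2 and 4.1 of [13]. Section 6 concludes.

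## 2 Notations and preliminary results

### 2.1 Convex cones

We write $\mathcal R(M)$ for the column space of $M$ and $C^*$ for the dual of a cone $C$. Put $e=(1,0,\dots,0)$ and $M_s=M-sJ$. We use three elementary facts.

**(K1)** $K^*=K=JK$. A vector $x\in K$ lies in $\operatorname{bd}K$ exactly when $x^\top Jx=0$.

**(K2)** If nonzero $x,y\in K$ are orthogonal, then both lie in $\operatorname{bd}K$ and $y$ is a positive multiple of $Jx$. Hence $x^\top Jy>0$ for nonzero $x,y\in K$, unless $x$ and $y$ generate the same ray of $\operatorname{bd}K$.

**(K3)** For a convex cone $C$, we have $q\in\operatorname{int}C$ if and only if $u^\top q>0$ for every nonzero $u\in C^*$.

The first two come from the Cauchy–Schwarz inequality and its equality case, and the third is the separation theorem. By (K2),

$$\mathbb R_+Jw\subset K\subset\{q:w^\top q>0\}\cup\mathbb R_+Jw\qquad\text{for }0\ne w\in\operatorname{bd}K. \tag{2.1}$$

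### 2.2 Pseudomonotonicity and an alternative

A matrix $A$ is *copositive* if $x^\top Ax\ge0$ for all $x\in K$. Put

$$S=\operatorname{SOL}(M,0),\qquad P=\operatorname{int}(K-MK).$$

**Lemma 2.1.** *Let $M$ be pseudomonotone on $K$. Then:*

(1) *$M$ is copositive;*

(2) *if $u\in K$ and $u^\top Mu=0$, then $(M+M^\top)u\in K$;*

(3) *$S=\{u\in K:-M^\top u\in K\}=(K-MK)^*$;*

(4) *if $x\in\operatorname{int}K$ and $d\perp Mx$, then $d^\top Md\ge0$.*

*Proof.* (1) Take $x=0$ in (1.2).

(2) For $y\in K$, divide $(u+ty)^\top M(u+ty)\ge0$ by $t>0$ and let $t\downarrow0$.

(3) Let $u\in S$, $y\in K$ and $t>0$. Since $\langle Mu,ty-u\rangle\ge0$, (1.2) gives $\langle My,ty-u\rangle\ge0$. Letting $t\downarrow0$ shows that $-M^\top u\in K$. Conversely, if $u\in K$ and $-M^\top u\in K$, then $u^\top Mu=0$ by (1), and $Mu=(M+M^\top)u-M^\top u\in K$ by (2). The second equality follows from $K^*=K$.

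(4) Take $y=x+td$ in (1.2), with $t>0$ small. □

For pseudomonotone $M$, Lemma 2.1(3) and (K3) give

$$P=\{q:u^\top q>0\ \text{ for all nonzero }u\in S\}. \tag{2.2}$$

**Lemma 2.2.** *Let $A\in\mathbb R^{n\times n}$ and suppose $\operatorname{SOL}(A,q)=\emptyset$. Then there are a unit vector $u$ and a number $\lambda\ge0$ such that*

$$K\ni u\perp Au+\lambda u\in K.$$

*If $A$ is copositive, they can be chosen with $\lambda=0$ and $u^\top q\le0$.*

*Proof.* Let $\Pi$ be the projection onto $K$, so that $K\ni\Pi(z)\perp\Pi(z)-z\in K$ for every $z$. Fix $\varepsilon>0$ and put $p(x)=\Pi(x-Ax-\varepsilon q)$. By Brouwer's theorem, the map $x\mapsto p(x)/\max\{1,\|p(x)\|\}$ has a fixed point $u_\varepsilon$ in $\{x\in K:\|x\|\le1\}$. Thus $p(u_\varepsilon)=(1+\lambda_\varepsilon)u_\varepsilon$, where $\lambda_\varepsilon\ge0$, and $\|u_\varepsilon\|=1$ if $\lambda_\varepsilon>0$. Consequently

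$$K\ni u_\varepsilon\perp Au_\varepsilon+\lambda_\varepsilon u_\varepsilon+\varepsilon q\in K.$$

If $\lambda_\varepsilon=0$, then $u_\varepsilon/\varepsilon\in\operatorname{SOL}(A,q)$. Hence $\lambda_\varepsilon>0$, $\|u_\varepsilon\|=1$, and

$$\lambda_\varepsilon+u_\varepsilon^\top Au_\varepsilon+\varepsilon\,u_\varepsilon^\top q=0.$$

So $(u_\varepsilon,\lambda_\varepsilon)$ is bounded as $\varepsilon\downarrow0$, and we take a cluster point $(u,\lambda)$. If $A$ is copositive, the last equation gives $u_\varepsilon^\top q<0$ and $\lambda=-u^\top Au\le0$. □

## 3 The $J$-eigenpair

As in [13], $(t,x)$ is a *$J$-eigenpair* of $M$ if $t\in\mathbb R$, $0\ne x\in K$ and $Mx=tJx$. We call $t$ a *$J$-eigenvalue* and $x$ a *$J$-eigenvector*.

**Lemma 3.1.** *If $M$ is copositive and $-K\not\subset M_sK$, then $M$ has a $J$-eigenvalue $t\ge s$.*

*Proof.* We first observe that, for $t\in\mathbb R$ and $b\in K$,

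$$K\ni x\perp z:=tx-JMx-b\in K\quad\Longrightarrow\quad z=0. \tag{3.1}$$

If $x=0$, then $z\in K\cap(-K)=\{0\}$. If $x$ and $z$ were both nonzero, (K2) would give $x^\top Jx=0$ and

$$0<(Jx)^\top z=-x^\top Mx-x^\top Jb\le0.$$

Now choose $b\in K$ with $-Jb\notin M_sK$. By (3.1), any $x\in\operatorname{SOL}(sI-JM,-b)$ would satisfy $M_sx=-Jb$, so this set is empty. Lemma 2.2 provides $u\ne0$ and $\lambda\ge0$ with $K\ni u\perp(s+\lambda)u-JMu\in K$. By (3.1) with $b=0$, we get $Mu=(s+\lambda)Ju$. □

**Theorem 3.1.** *If $M$ is pseudomonotone on $K$, then it has exactly one nonnegative $J$-eigenvalue $\tau$, and*

$$\tau=\inf\{s\ge0:-K\subset M_sK\}. \tag{3.2}$$

*Proof.* Copositivity gives $-e\notin MK$. Lemma 3.1 with $s=0$ therefore yields a nonnegative $J$-eigenvalue.

Suppose $(t,x)$ and $(\tau,w)$ are $J$-eigenpairs with $0\le t<\tau$. Then $x$ and $w$ are linearly independent. Take the largest $c\ge0$ with $z=x-cw\in K$. Then $z\in\operatorname{bd}K$, and $z^\top Jw>0$ by (K2). Since $Mz=tJz-c(\tau-t)Jw$,

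$$0\le z^\top Mz=-c(\tau-t)\,z^\top Jw.$$

Thus $c=0$, so $x\in\operatorname{bd}K$ and hence $x\in S$. Lemma 2.1(3) now gives $0\ge w^\top M^\top x=\tau x^\top Jw>0$, a contradiction. This proves uniqueness.

For $s>\tau$, Lemma 3.1 gives $-K\subset M_sK$. For $s<\tau$, this inclusion would make $M_s$ nonsingular, and the only preimage of $-Jw$ would be $-w/(\tau-s)\notin K$. This proves (3.2). □

Formula (3.2) is the definition of $\tau$ in [13]. From now on $M$ is pseudomonotone on $K$, and $(\tau,w)$ is a $J$-eigenpair with $\tau\ge0$.

## 4 The range $\mathcal R(K,M)$

**Theorem 4.1.** *If $M$ is pseudomonotone on $K$, then $\mathcal R(K,M)=K\cup(-MK)\cup P$.*

*Proof.* Clearly $K\cup(-MK)\subset\mathcal R(K,M)$. If $q\notin\mathcal R(K,M)$, Lemma 2.2 gives a nonzero $u\in S$ with $u^\top q\le0$, so $q\notin P$ by (2.2). This proves one inclusion.

Conversely, let $x\in\operatorname{SOL}(M,q)$, put $y=Mx+q$, and suppose $q\notin P$. If $Mx=0$ then $q\in K$, and if $y=0$ then $q\in-MK$. So assume that both are nonzero. By (2.2) there is a nonzero $u\in S$ with $u^\top q\le0$, and by Lemma 2.1(3),

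$$0\le u^\top y=u^\top q+x^\top M^\top u\le0.$$

Thus $u$ and $x$ are both orthogonal to $y$. By (K2) they generate the same ray, so $x\in S$. Now $Mx$ and $y$ are nonzero vectors of $K$ orthogonal to $x$, so they too generate the same ray. Hence $q=y-Mx=\gamma Mx$ for some real $\gamma$. If $\gamma\ge0$ then $q\in K$, and otherwise $q\in-MK$. □

It remains to compute $S$, and with it $P$.

### 4.1 The case $\tau>0$

**Theorem 4.2.** *Let $M$ be pseudomonotone on $K$, with $\tau>0$.*

(1) *If $w\in\operatorname{int}K$, then $S=\{0\}$ and $\mathcal R(K,M)=\mathbb R^n$.*

(2) *If $w\in\operatorname{bd}K$, then $S=\mathbb R_+w$ and $\mathcal R(K,M)=\{q:w^\top q>0\}\cup\mathbb RJw$.*

*Proof.* Every $u\in S$ satisfies $0\ge w^\top M^\top u=\tau u^\top Jw$. By (K2), a nonzero $u\in S$ must therefore generate the same boundary ray as $w$. In case (1) this gives $S=\{0\}$ and $P=\mathbb R^n$.

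In case (2) we have $w\in S$, so $S=\mathbb R_+w$ and $P=\{q:w^\top q>0\}$. Also $-\mathbb R_+Jw\subset-MK$. By Theorem 4.1 and (2.1), we need only show that $-MK\subset P\cup\mathbb RJw$.

Suppose first that $M^\top w\ne0$. Then $-M^\top w\in K$ is orthogonal to $w$, so it equals $\mu Jw$ with $\mu>0$. For $x\in K$, the number $w^\top(-Mx)=\mu w^\top Jx$ is positive unless $x\in\mathbb R_+w$, in which case $Mx\in\mathbb RJw$.

Suppose next that $M^\top w=0$. Let $x\in\operatorname{int}K$ and $d\perp Mx$. For every real $t$ we have $d+tw\perp Mx$, so Lemma 2.1(4) gives

$$0\le(d+tw)^\top M(d+tw)=d^\top Md+t\tau\,d^\top Jw.$$

Hence $d\perp Jw$. As $d\perp Mx$ was arbitrary, the nonzero vector $Jw$ is a multiple of $Mx$. Since $\operatorname{int}K$ spans $\mathbb R^n$, we conclude that $\mathcal R(M)=\mathbb RJw$. □

### 4.2 The case $\tau=0$

**Theorem 4.3.** *Let $M$ be pseudomonotone on $K$, with $\tau=0$. Then $S=\operatorname{Ker}M\cap K\subset\operatorname{Ker}M^\top$, and the following hold.*

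(1) *If $\operatorname{Ker}M\cap\operatorname{int}K\ne\emptyset$, then*

$$\begin{aligned}\mathcal R(K,M)&=K\cup\mathcal R(M)\cup\big(\operatorname{int}K-\mathcal R(M)\big)\\&=\big(\operatorname{Ker}(M^\top J)\cap\operatorname{bd}K\big)\cup\mathcal R(M)\cup\big(\operatorname{int}K-\mathcal R(M)\big).\end{aligned}$$

(2) *If $\operatorname{Ker}M\cap\operatorname{int}K=\emptyset$, then $S=\mathbb R_+w$ and*

$$\mathcal R(K,M)=(-MK)\cup\{q:w^\top q>0\}\cup\mathbb R_+Jw.$$

*Proof.* If $u\in\operatorname{Ker}M\cap K$, then $u\in S$, and Lemma 2.1(2),(3) give $\pm M^\top u\in K$. So $M^\top u=0$; in particular $M^\top w=0$. Conversely, for $u\in S$ the vector $Mu\in K$ is orthogonal to both $u$ and $w$. If it were nonzero, (K2) would make $u$ a multiple of $w$, whence $Mu=0$. Thus $S=\operatorname{Ker}M\cap K$.

(1) Choose $w\in\operatorname{int}K$. For any $z$ we have $Mz=M(z+tw)$, with $z+tw\in K$ for large $t$. So $-MK=\mathcal R(M)$. The open set $\operatorname{int}K-\mathcal R(M)$ is contained in $P$. It equals $P$, because $q\in P$ implies $q-\varepsilon e\in K-\mathcal R(M)$ for small $\varepsilon>0$. Theorem 4.1 gives the first formula.

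For the second, let $0\ne q\in K\setminus P$. By (2.2), $q$ is orthogonal to some nonzero $u\in S$. By (K2), $q\in\operatorname{bd}K$ and $Jq\in\mathbb R_+u\subset\operatorname{Ker}M^\top$.

(2) Here $S\subset\operatorname{bd}K$. For $u\in S$ we have $u+w\in S$, so $0=(u+w)^\top J(u+w)=2u^\top Jw$, and $u\in\mathbb R_+w$ by (K2). Thus $S=\mathbb R_+w$ and $P=\{q:w^\top q>0\}$. Now apply Theorem 4.1 and (2.1). □

This completes the proof of the range theorem of [13], which we display in Table 1.

**Table 1.** The range for $M$ pseudomonotone on $K$.

| $\tau$ | Condition | $\mathcal R(K,M)$ |
|---|---|---|
| $\tau>0$ | $w\in\operatorname{int}K$ | $\mathbb R^n$ |
| $\tau>0$ | $w\in\operatorname{bd}K$ | $\{q:w^\top q>0\}\cup\mathbb RJw$ |
| $\tau=0$ | $\operatorname{Ker}M\cap\operatorname{int}K\ne\emptyset$ | $K\cup\mathcal R(M)\cup(\operatorname{int}K-\mathcal R(M))$ |
| $\tau=0$ | $\operatorname{Ker}M\cap\operatorname{int}K=\emptyset$ | $(-MK)\cup\{q:w^\top q>0\}\cup\mathbb R_+Jw$ |

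**Remark 4.1.** We have not used the convexity of $\operatorname{SOL}(M,q)$, on which [13] relies. As quoted in [13, Lemma 2.4(2)], that property fails for some matrices of rank one. For $n=2$, $a=(1,1)$ and $q=-a$, the matrix $M=ae^\top$ satisfies (1.2). The vectors $(1,0)$ and $(2,-2)$ solve (1.1), but their midpoint does not. The proof above covers such matrices.

## 5 Two supplementary results

Theorems 3.2 and 4.1 of [13] also contain statements about negative $J$-eigenvalues and about the shifted matrices $M_s$. We prove them here for completeness.

**Proposition 5.1.** *Let $M$ be pseudomonotone on $K$.*

(1) *$M^\top$ has a $J$-eigenpair $(\tau,v)$.*

(2) *If $\tau=0$, then $M$ has no other $J$-eigenvalue.*

(3) *If $\tau>0$, then $M$ has a negative $J$-eigenvalue if and only if $v\in\operatorname{bd}K$ and $\operatorname{rank}M>1$. That eigenvalue is then unique, $v$ is a $J$-eigenvector for it, and $v,w$ are linearly independent. The same holds with $(M,v)$ replaced by $(M^\top,w)$.*

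*Proof.* (1) The matrix $M^\top$ is copositive and $M_\tau^\top$ is singular. By Lemma 3.1, $M^\top$ has a $J$-eigenvalue $t\ge\tau$. For $t>\tau$ we have $-K\subset M_tK$, so $M_t$ is nonsingular. Hence $t=\tau$.

(2) If $(t,x)$ is a $J$-eigenpair of $M$ with $t\ne\tau$, then $tv^\top Jx=v^\top Mx=\tau v^\top Jx$. So $x$ and $v$ generate the same boundary ray. When $\tau=0$ we may take $v=w$, by Theorem 4.3, and then $Mx=0$ contradicts $t\ne0$.

(3) By the argument just given, a negative $J$-eigenvalue has $J$-eigenvector $v\in\operatorname{bd}K$. It is therefore unique, and $v$ is not a multiple of $w$. Both $Mv$ and $M^\top v$ are nonzero multiples of $Jv$. Rank one would thus force $M=cJv(Jv)^\top$ and $Mv=0$, which is impossible. The same reasoning applies to $(M^\top,w)$.

Conversely, let $v\in\operatorname{bd}K$. Then $v^\top Mv=0$, so Lemma 2.1(2) and (K2) give $(M+M^\top)v\in\mathbb R_+Jv$, and $Mv=tJv$ for some $t$. If $t\ge0$, then $v\in S$, contrary to $-M^\top v=-\tau Jv\notin K$. Finally, if $w\in\operatorname{bd}K$ and $\operatorname{rank}M>1$, the proof of Theorem 4.2 shows that $M^\top w$ is a negative multiple of $Jw$. □

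**Proposition 5.2.** *Let $M$ be pseudomonotone on $K$, with $v,w\in\operatorname{int}K$ and $0<s<\tau$. Then $\operatorname{SOL}(M_s,q)$ is a singleton for every $q$.*

*Proof.* For nonzero $d\in K$,

$$v^\top M_sd=(\tau-s)v^\top Jd>0. \tag{5.1}$$

Moreover, $M$ has no $J$-eigenvector in $\operatorname{bd}K$. Indeed, pairing with $v$ shows that its eigenvalue would be $\tau$, so it would lie in $S=\{0\}$.

*Existence.* If $\operatorname{SOL}(M_s,q)=\emptyset$, Lemma 2.2 gives a unit vector $u$ and $\lambda\ge0$ with $K\ni u\perp z:=M_su+\lambda u\in K$. By (5.1), $z\ne0$, so $u\in\operatorname{bd}K$ and $z\in\mathbb RJu$. From $0=u^\top z=u^\top Mu+\lambda$ we get $\lambda=0$. Thus $u$ is a boundary $J$-eigenvector, a contradiction.

*Uniqueness.* Let $x\ne x'$ be solutions. Put $y=M_sx+q$, $y'=M_sx'+q$ and $d=x-x'$, so that $M_sd=y-y'$.

**Case I: $d\in K\cup(-K)$.** By symmetry assume $d\in K$. Then $y\ne0$ by (5.1). Since $y\perp x'+d$, we have $y\perp d$, so $d\in\operatorname{bd}K$ and $y\in\mathbb RJd$. Next, $0\le d^\top Md=-d^\top y'\le0$, so $y'\in\mathbb RJd$. Hence $d$ is a boundary $J$-eigenvector, a contradiction.

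**Case II: $d\notin K\cup(-K)$.** Then $d^\top Jd<0$, and

$$d^\top Md=-x^\top y'-x'^\top y+s\,d^\top Jd<0.$$

We claim that $Md\in K\cup(-K)$; this is a form of the transposition property in [1, 11]. Otherwise some $a\in\operatorname{int}K$ has $a^\top Md=0$. We have $a^\top Ma>0$, since a quadratic form with a local minimum is positive semidefinite. Choose $c$ so that $z=d-ca\perp Ma$. Then $z^\top Mz=d^\top Md<0$, contradicting Lemma 2.1(4).

By symmetry, assume that $Md=y-y'+sJd\in K$. Since $d\notin K\cup(-K)$, both $x$ and $y$ are nonzero, so $x\in\operatorname{bd}K$. Therefore

$$0\le x^\top Md=-x^\top y'-s\,x^\top Jx'.$$

This forces $x^\top Jx'=0$, so $x'\in\mathbb R_+x$ and $d\in K\cup(-K)$, a contradiction. □

## 6 Concluding remarks

For pseudomonotone $M$, the range is determined by the single formula (1.3), and the $J$-eigenpair serves only to compute the cone $S$. The proof of (1.3) uses pseudomonotonicity only through copositivity and the implication $u\in S\Rightarrow-M^\top u\in K$. The formula therefore holds for every matrix that is *copositive star* on $K$ in the sense of Gowda [3].

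We have not reproved the nested-cone property of [13]. It is unnecessary for the range, although it remains useful for the algorithms discussed there. Our boundary argument depends on every nonzero proper face of $K$ being a ray. An extension to products of second-order cones would need a replacement for this step.

## References

[1] J.-P. Crouzeix, A. Hassouni, A. Lahlou and S. Schaible, *Positive subdefinite matrices, generalized monotonicity, and linear complementarity problems*, SIAM J. Matrix Anal. Appl., 22 (2000), pp. 66–85.

[2] F. Facchinei and J.-S. Pang, *Finite-Dimensional Variational Inequalities and Complementarity Problems*, Vol. I, Springer, New York, 2003.

[3] M. S. Gowda, *Pseudomonotone and copositive star matrices*, Linear Algebra Appl., 113 (1989), pp. 107–118.

[4] M. S. Gowda and T. I. Seidman, *Generalized linear complementarity problems*, Math. Programming, 46 (1990), pp. 329–340.

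[5] G. Isac, V. Bulavski and V. Kalashnikov, *Exceptional families, topological degree and complementarity problems*, J. Global Optim., 10 (1997), pp. 207–225.

[6] S. Karamardian, *Complementarity problems over cones with monotone and pseudomonotone maps*, J. Optim. Theory Appl., 18 (1976), pp. 445–454.

[7] S. Karamardian, S. Schaible and J.-P. Crouzeix, *Characterizations of generalized monotone maps*, J. Optim. Theory Appl., 76 (1993), pp. 399–413.

[8] S. Z. Németh and M. S. Gowda, *The cone of Z-transformations on the second order cone*, arXiv:1907.04617.

[9] H. Schneider and M. Vidyasagar, *Cross-positive matrices*, SIAM J. Numer. Anal., 7 (1970), pp. 508–519.

[10] T. E. Smith, *A solution condition for complementarity problems: with an application to spatial price equilibrium*, Appl. Math. Comput., 15 (1984), pp. 61–69.

[11] J. Tao, *Linear complementarity problem with pseudomonotonicity on Euclidean Jordan algebras*, J. Optim. Theory Appl., 159 (2013), pp. 41–56.

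[12] W. H. Yang and X. M. Yuan, *The GUS-property of second-order cone linear complementarity problems*, Math. Programming, 141 (2013), pp. 295–317.

[13] W. H. Yang, L.-H. Zhang and C. Shen, *Solution analysis for the pseudomonotone second-order cone linear complementarity problem*, preprint, Optimization Online, November 17, 2014. All numbering and comparisons refer to this version.
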